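# Reoptimizing a Weighted Linear Matroid Intersection with Quadratically Many Fixed Segments

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider the weighted matroid intersection problem on n elements, for two matroids representable over a common field. Suppose that the weights of q designated elements may be changed repeatedly and arbitrarily, and that ties are broken by a fixed rule. We prove that there are fewer than 3q² fixed sequences of elements, called segments, such that the exchange cycle restoring optimality after any change of one such weight consists of designated elements and whole segments. The bound is best possible up to a constant factor. Given the segments, each reoptimization takes O(q³) independence tests and circuit recognitions and O(q⁹) other operations, apart from writing down the tested sets and the solution. These bounds do not depend on n, on the rank, or on the weights, which may be arbitrary reals. For the assignment problem no tests are needed.

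A second algorithm finds the segments without using a representation of the matroids. It finds a complete list in time 2^q poly(n). Alternatively, it builds the list in polynomial time per update, so that at most q² reoptimizations in any sequence go wrong, provided each failure is reported.

## 1. Introduction

Let M₁ and M₂ be matroids on a set E of n elements, let w be a real weight function on E, and let k be a positive integer. A k-set is **feasible** if it is independent in both matroids. Problem (P_k) asks for a feasible k-set of maximum weight. We assume that a feasible k-set exists.

Brezovec, Cornuéjols and Glover [1985] improve a feasible k-set I along negative cycles of an exchange digraph B(I). They recommend this method for sensitivity analysis and Lagrangian relaxation, where one problem is solved many times with modified weights. Building B(I), however, takes two circuit recognitions for every element outside I, even when only one weight has changed. Faster methods for solving (P_k), such as that of Ene and Nguyen [2026], also work with the whole ground set.

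We ask whether the work of reoptimization can depend only on the part of the data that changes. Fix a set Q ⊆ E of q ≥ 1 elements whose weights are variable. The weights on E₀ = E − Q are fixed.

For a single matroid, all but O(q) elements can be deleted or contracted; see Eppstein [1994] for spanning trees, and Fafianie, Kratsch and Quyen [2015]. Unweighted linkage and matching problems also have small summaries, due to Kratsch and Wahlström [2020] and to Assadi, Khanna, Li and Tannen [2015]. The sensitivity oracles of Choudhary, Kumar and Saggi [2026] handle weighted linear matroids and need not know Q in advance, but they use polynomials whose degree grows with the weights. With two matroids and real weights, the difficulty is that exchange cycles can be long, and exponentially many different ones can occur.

We show that, if M₁ and M₂ are representable over a common field, all these cycles are assembled from elements of Q and fewer than 3q² fixed segments (Theorem 1). Our first algorithm therefore replaces B(I) by a digraph with O(q²) nodes (Theorems 2 and 3). The hypothesis covers any pair of partition, transversal, graphic or cographic matroids, and hence the usual matroid relaxations of the traveling salesman problem. Our second algorithm finds the segments (Theorem 4).

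The results have two limitations. We do not know how to find a complete list of segments in time polynomial in both n and q. Also, for general linear matroids the O(q³) tests are made on sets of the original size.

The proof regards a path as a word in a free group. We show that the derivatives of these words, in the sense of Fox [1953], span a space of dimension at most q². We then fold the words into one small graph in the manner of Stallings [1983]. The step from small dimension to a small graph, Lemma 4, is essentially a theorem of Jaikin-Zapirain [2024]; we give a direct proof of the form we need. Algebraic dimension was used earlier to constrain a shortest path problem by Brouwer, Draisma and Frenk [2014].

## 2. Preliminary Results

Throughout, M₁ and M₂ are representable over a common field K. We truncate both to rank k, which preserves representability over an extension field. Thus we may assume that K is infinite, that M_i is represented by a k × n matrix A_i of rank k, and that the feasible k-sets are the common bases. The matrices are used only in the proofs.

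To break ties, number the elements e₁, …, e_n and add ε^j to the weight of e_j, where ε is a positive infinitesimal. Distinct sets then have distinct weights.

For a common base I, the digraph B(I) has node set E. For e ∈ I and f ∉ I, it has an **M₁-arc** (e, f) if I − e + f is a base of M₁, and an **M₂-arc** (f, e) if I − e + f is a base of M₂. We place lengths on the nodes:

ℓ(e) = w(e) for e ∈ I,  ℓ(f) = −w(f) for f ∉ I.

Thus w(I △ Z) = w(I) − ℓ(Z), where △ denotes symmetric difference. In particular, distinct node sets have distinct lengths.

The following facts are Lemmas 2 and 3 and Theorem 3 of Brezovec, Cornuéjols and Glover [1985].

**Lemma 1:** Let I be a common base, let Z ⊆ E, and let i ∈ {1, 2}.

(a) If I △ Z is a base of M_i, then the M_i-arcs contain a perfect matching of Z.

(b) If they contain exactly one perfect matching of Z, then I △ Z is a base of M_i.

(c) I is optimal if and only if B(I) has no negative cycle.

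By the tie rule, every cycle of B(I) is positive when I is optimal. Below, an s-s path means a cycle through s.

**Lemma 2:** Let I be optimal. In any subgraph of B(I) that contains an s-t path, the shortest s-t path is unique.

**Proof:** Two shortest paths have the same interior nodes, because distinct sets have distinct lengths. Let d(v) be the distance from s to v. Every arc (u, v) between interior nodes of either path satisfies d(v) = d(u) + ℓ(v). If the paths visit these nodes in different orders, their union contains a cycle of such arcs. This cycle has length zero, a contradiction. □

Call I **extreme** if it is optimal for some choice of the weights on Q. For an extreme I and s, t ∈ Q, possibly equal, consider the s-t paths of B(I) whose interior nodes lie in E₀. The shortest of them, if one exists, is called a **link**. It depends on I, s and t, but not otherwise on the variable weights.

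**Lemma 3:** Let I be optimal and let s ∈ Q. If no cycle of B(I) contains s, then every common base agrees with I on s. Otherwise, let C be the shortest cycle through s. Then:

(a) If Z is the set of ends of some of the M_i-arcs of C, then I △ Z is a base of M_i.

(b) I △ C is the best common base that differs from I on s.

(c) Each part of C between consecutive elements of Q is a link.

**Proof:** Let I′ be a common base that differs from I on s. By Lemma 1(a), I △ I′ is partitioned into cycles, one of which contains s. This proves the first assertion. Since all cycles are positive, it also gives w(I′) ≤ w(I) − ℓ(C).

For (a), suppose that Z has a second perfect matching of M_i-arcs. Substituting it into C gives disjoint cycles on the nodes of C. The one through s differs from C and is no longer than C, contrary to Lemma 2. So Lemma 1(b) applies.

Taking all the M_i-arcs of C, for i = 1, 2, shows that I △ C is a common base. This proves (b).

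If (c) failed, replacing a part of C by a link would give a shorter closed walk through s, and hence a shorter cycle through s. □

Consequently, after an arbitrary change of w(s), the optimum is the better of I and I △ C.

We now turn to the structure of the links. Let F be the free group with generators x_e, e ∈ E₀. The **word** of a link is obtained by reading its interior nodes in order, writing x_v for an **entering** node v ∉ I and x_v⁻¹ for a **leaving** node v ∈ I. The word is reduced, since its nodes are distinct.

The group F has a total order that is invariant under left and right multiplication. The formal sums Σ a_g g, with a_g ∈ K and well-ordered support in F, form a skew field D in which K is central (the Mal'cev–Neumann construction; see Neumann [1949]). All vector spaces over skew fields will be left vector spaces.

Let 1_e be the unit vectors of D^{E₀}. The Fox derivative ∂: F → D^{E₀} is defined by

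∂x_e = 1_e,  ∂(gh) = ∂g + g ∂h.

Thus a letter x_e preceded by a word p contributes p 1_e, and a letter x_e⁻¹ preceded by p contributes −p x_e⁻¹ 1_e.

For a subspace U of D^{E₀}, the set H = {g : ∂g ∈ U} is a subgroup of F. Let G(U) be the digraph whose nodes are the cosets Hg, with an arc labelled e from Hg to Hgx_e for each e ∈ E₀. Its **root** is H. A word traces a walk from the root, in which inverse letters traverse arcs backwards. The walk is closed exactly when the derivative of the word lies in U.

The **cycle rank** of a finite connected graph is the number of arcs minus the number of nodes plus one.

**Lemma 4:** Every finite connected subgraph Γ of G(U) that contains the root has cycle rank at most dim U.

**Proof:** Choose a linear map π: D^{E₀} → D^m with kernel U. Put c_e = π(1_e) and φ(g) = g⁻¹π(∂g). For all g, h ∈ F,

φ(hg) = φ(g) + g⁻¹h⁻¹π(∂h).

So φ is well defined on the nodes of G(U), takes different values at different nodes, and vanishes at the root. For an arc a with label e, tail a⁻ and head a⁺, we have

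φ(a⁺) = x_e⁻¹(φ(a⁻) + c_e).  (1)

Write e(a) for the label of a. Consider the vectors u, with one entry u_a ∈ D for each arc of Γ, that satisfy

Σ(u_a : a⁻ = v) = Σ(u_a x_{e(a)} : a⁺ = v)  (2)

at every node v of Γ other than the root. They form a space whose dimension is at least the cycle rank of Γ. Put S(u) = Σ_a u_a 1_{e(a)}. By (1) and (2),

π(S(u)) = Σ_a u_a (x_{e(a)} φ(a⁺) − φ(a⁻)) = 0.

Hence S maps this space linearly into U, and it suffices to show that S is injective.

Suppose S(u) = 0. For j ≥ 0 and e ∈ E₀, define

τ_e^j = Σ(u_a ⊗ φ(a⁻)^{⊗j} : e(a) = e),

with tensor products taken over K. We prove by induction on j that all these tensors vanish. For j = 0 this is the assumption.

Let j ≥ 1, and let F act on the right by

(u ⊗ v₁ ⊗ … ⊗ v_j)·g = ug ⊗ g⁻¹v₁ ⊗ … ⊗ g⁻¹v_j.

Tensor equation (2) with φ(v)^{⊗j} and sum over all nodes. The root may be included because φ vanishes there. Expand the right side using (1). For each label e, the terms having c_e in a given nonempty set of positions sum to zero by the induction hypothesis. What remains is

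Σ_e τ_e^j = Σ_e τ_e^j · x_e.  (3)

A tensor is determined by its coefficients. These are indexed by a tuple (g₀, …, g_j) of group elements and a choice of one coordinate in each copy of D^m. Fix such an index. For g ∈ F, let y_e(g) be the coefficient of τ_e^j at (g₀g, g⁻¹g₁, …, g⁻¹g_j), with the same choice of coordinates. Equation (3) gives

Σ_e y_e(g) = Σ_e y_e(g x_e⁻¹) for all g ∈ F.

So y is a K-valued circulation on the Cayley tree of F, where the arc from g to gx_e carries y_e(g).

This circulation has finite support. Indeed, if y_e(g) ≠ 0, then for one of the finitely many arcs a, the element g₀g lies in the support of u_a, and g⁻¹g₁ lies in the support of a coordinate of φ(a⁻). Among such g, the first condition excludes an infinite decreasing sequence and the second excludes an infinite increasing one. So there are only finitely many of them.

A circulation with finite support on a tree is zero. In particular y_e(1) = 0. Since the index was arbitrary, τ_e^j = 0, which completes the induction.

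As K is infinite, some K-linear map λ: D^m → K takes different values on the vectors φ(v), v a node of Γ. Applying λ to the last j factors of τ_e^j gives

Σ(u_a λ(φ(a⁻))^j : e(a) = e) = 0 for all j ≥ 0.

Arcs with the same label have different tails. This is therefore a Vandermonde system, and u = 0. □

The next lemma is the only place where representability is used.

**Lemma 5:** The derivatives of the words of all links, for all extreme sets, span a subspace of D^{E₀} of dimension at most q².

**Proof:** Replace the weights on E₀ by integers that order the subsets of E₀ in the same way. For each extreme set, this preserves the links and the positivity of the cycles within E₀. Let z be a central indeterminate, and let K((z)) ⊆ D((z)) be the fields of Laurent series.

We define two spaces that do not depend on any base. The forward space X, over D((z)), consists of the pairs (α, α′) of vectors indexed by E such that

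α is in the row space of A₁,  A₂α′ = 0,  α′_v = α_v x_v z^{−w(v)} for v ∈ E₀.

The backward space Y, over K((z)), consists of the pairs (β, β′) such that

A₁β = 0,  β′ is in the row space of A₂,  β_v = β′_v z^{−w(v)} for v ∈ E₀.

Fix an extreme set I. Let T_i be obtained from A_i by row operations that turn the columns of I into an identity matrix. For e ∈ I and f ∉ I, the entry T_i(e, f) is nonzero exactly when B(I) has an M_i-arc between e and f. The conditions involving A₁ and A₂ become

α_f = Σ_e T₁(e, f) α_e,  α′_e = −Σ_f T₂(e, f) α′_f,  (4)

β_e = −Σ_f T₁(e, f) β_f,  β′_f = Σ_e T₂(e, f) β′_e,  (5)

where e ranges over I and f over E − I.

Equations (4) pass values forward along the arcs of B(I). An entering node f receives α_f and sends α′_f. A leaving node e receives α′_e and sends α_e. At a node v ∈ E₀, the value sent is the value received multiplied on the right by z^{ℓ(v)} and by x_v or x_v⁻¹, according as v is entering or leaving. No such condition is imposed at the nodes of Q.

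Every cycle within E₀ has positive length, so the powers of the transition matrix on E₀ tend to zero z-adically. Hence the q values sent by the nodes of Q can be chosen freely, and they determine the solution uniquely as a sum over walks. Thus dim X = q.

In the same way, equations (5) pass values backward along the arcs, with a factor z^{ℓ(v)} at each v ∈ E₀. The free values are β_t for t ∈ Q − I and β′_t for t ∈ Q ∩ I. Thus dim Y = q.

The entries of β are central in D((z)). Therefore all the vectors

(α_v β_v : v ∈ E₀), with (α, α′) ∈ X and (β, β′) ∈ Y,

lie in a single space V over D((z)) of dimension at most q². This space does not depend on I.

Now take a link of B(I) from s to t, with nonempty word g. Let d be the total length of its interior nodes. Choose the forward solution whose free values are 1 at s and 0 elsewhere, and the backward solution whose free values are 1 at t and 0 elsewhere.

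Then α_vβ_v is a sum over the s-t walks with interior in E₀ and with a marked visit to v. The exponent of z in each term is the length of the interior of the walk. By Lemma 2 and the positivity of cycles, this exponent exceeds d unless the walk is the link itself.

Let κ ≠ 0 be the product of the entries of T₁ and T₂ along the link. For an interior node v of the link, let p be the part of g before v. The coefficient of z^d in α_vβ_v is ±κp if v is entering, and ±κp x_v⁻¹ if v is leaving. By (4) and (5), the sign is −1 raised to the number of M₂-arcs before v plus the number of M₁-arcs after v. It therefore alternates along the link, as do the entering and leaving nodes. Comparing with the definition of ∂, we obtain

(α_v β_v : v ∈ E₀) = ±κ z^d (∂g + terms of positive order in z).

So V contains a vector with lowest order coefficient ∂g. Vectors whose lowest order coefficients are independent over D are independent over D((z)), as one sees from the lowest order term of a linear relation. Hence at most q² of the vectors ∂g are independent. □

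## 3. The First Algorithm

In this section we reoptimize with the help of a fixed list of segments. Finding the list is the subject of Section 4.

A **segment** is a nonempty sequence of distinct elements of E₀, marked alternately as entering and leaving. Its **reverse** has the opposite order and the opposite marks. Different segments may share elements. A list of segments **covers** a link if the interior of the link is a concatenation of listed segments and their reverses. The list is **complete** if it covers every link.

**Theorem 1:** If M₁ and M₂ are representable over a common field, there is a complete list of fewer than 3q² segments. In particular, whenever a change of one weight in Q changes the optimum, the exchange cycle consists of elements of Q, listed segments and their reverses.

**Proof:** Let U be the span of the derivatives of the words of all links. Each of these finitely many words traces a closed walk from the root of G(U). Let Γ be the union of these walks and the root. By Lemmas 4 and 5, Γ has cycle rank at most q². If Γ has no arcs, the empty list is complete.

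The words are reduced, so no walk traverses an arc and immediately returns along it. Hence every node of Γ other than the root has degree at least two. Cut Γ at the root and at the b other nodes of degree at least three. This divides its arcs into m paths, possibly closed, and each walk is a concatenation of whole paths. Each path is traversed by the word of some link, so it spells a segment. These m segments form a complete list.

The cycle rank of Γ is m − b, and counting degrees gives 2m ≥ 3b + 1. Thus m ≤ 3(m − b) − 1 < 3q². The last assertion follows from Lemma 3. □

The order q² cannot be improved. Consider the assignment problem on K_{q,q}, with Q the diagonal and all other weights zero. Give (i, i) and (j, j) weight 1, and the other diagonal edges large weights. Lowering the weight of (i, i) to −2 produces the exchange cycle (i, i), (i, j), (j, j), (j, i). So each of the q² − q other edges must be a segment by itself.

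The links themselves can be far more numerous than the segments. View an assignment as a cover of the nodes of a digraph by disjoint cycles, and put a loop of weight zero at every node. Take a route through nodes b₁, …, b_{q−1}, where each b_i can be bypassed by its own detour at a loss of one unit. Let Q consist of an arc s closing the route and a second loop at each b_i. When I consists of loops, the link from s to s takes the detour exactly at those b_i whose variable loop is in I. This gives 2^{q−1} different links.

We next construct a small substitute for B(I). In a segment σ, call two consecutive elements an **M₁-pair** if the first is leaving, and an **M₂-pair** if the first is entering. Let Z_i(σ) be the union of the M_i-pairs. We say that σ is **usable** at I if

(i) its leaving elements are in I and its entering elements are not, and

(ii) I △ Z_i(σ) is a base of M_i, for i = 1, 2.

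Condition (ii) takes two independence tests, whatever the length of σ.

The nodes of the digraph R(I) are the elements of Q, regarded as sequences of length one, and those listed segments and reverses that are usable at I. There is an arc from σ to σ′ if B(I) has an arc from the last element of σ to the first element of σ′. The length of a node is the sum of the lengths of its elements.

**Theorem 2:** Let I be optimal and let s ∈ Q.

(i) Every cycle of R(I) is positive. If R(I) has a cycle through s, so does B(I).

(ii) Suppose that B(I) has a cycle through s, and that the list covers the links of the shortest such cycle C. Then R(I) has a cycle through s, and any shortest one contains exactly the elements of C, each once.

**Proof:** Let σ be usable. By Lemma 1(a), the M_i-arcs of B(I) contain a perfect matching of Z_i(σ), for i = 1, 2. These two matchings give one outgoing arc to every element of σ but the last, and one incoming arc to every element but the first.

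Given a cycle C′ of R(I), take these matchings for all its segments, together with the arcs joining consecutive nodes of C′. In the resulting multiset of arcs of B(I), each element has indegree and outdegree equal to its number of occurrences in C′. The multiset therefore splits into cycles of B(I) whose total length is ℓ(C′). This proves (i).

If C′ contains s, one of these cycles contains s, so ℓ(C′) ≥ ℓ(C). Equality forces the decomposition to consist of C alone.

Conversely, by Lemma 3(c) and the hypothesis, C is a concatenation of elements of Q, listed segments and their reverses. Each of these segments is usable, by Lemma 3(a). So R(I) has a cycle through s of length ℓ(C), and (ii) follows. □

The algorithm starts with the optimum I for the old weights and changes the variable weights one at a time. For each s ∈ Q, it builds R(I) and finds a shortest cycle through s. It then changes w(s). If the cycle exists and has become negative, it exchanges the elements of the cycle.

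**Theorem 3:** Let M₁ and M₂ be representable over a common field, and let a complete list of O(q²) segments and an initial optimum be given. After polynomial preprocessing, each change of the weights on Q can be processed exactly with O(q³) independence tests and circuit recognitions and O(q⁹) other operations. This excludes the time for writing down the tested sets and the solution. For the assignment problem, no tests or circuit recognitions are needed.

**Proof:** Correctness follows from Lemma 3 and Theorem 2. We count the work for one element s.

Associate with each segment σ the vector z_σ that is +1 on its entering elements and −1 on its leaving elements. We store I ∩ Q explicitly. On E₀, we store the incidence vector χ_I as the initial vector plus an integer combination of the z_σ.

The first condition for usability holds exactly when −z_σ·χ_I equals the number of leaving elements of σ. With the products z_σ·z_{σ′} tabulated in advance, all the numbers z_σ·χ_I can be updated in O(q⁴) operations. The second condition takes O(q²) independence tests in all.

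The nodes of R(I) have O(q²) first and last elements. For each such element f ∉ I, we find the circuits of I + f in the two matroids. These circuits determine all the arcs of R(I).

The coefficients of ε¹, …, εⁿ in any length form a vector in the span of the z_σ and the unit vectors of Q. In advance, select each coordinate that, as a function on this span, is independent of the preceding coordinates. There are O(q²) selected coordinates, and the first nonzero coordinate of any vector in the span is among them. So two lengths can be added or compared, respecting the tie rule, in O(q²) operations.

The Bellman–Ford method on O(q²) nodes thus takes O(q⁸) operations. Summing over the q choices of s gives the stated bounds.

In the assignment problem, I is a perfect matching of a bipartite graph. An edge in I and an edge outside I are joined by an M_i-arc exactly when they share their vertex on side i. Given the first condition for usability, the second says that the entering and leaving edges of Z_i(σ) cover the same vertices of side i, each once. Both properties can be tabulated in advance. □

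Each arc of R(I) can also be checked by one independence test. If only an independence oracle is available, O(q⁵) tests therefore suffice for a reoptimization.

## 4. The Second Algorithm

We now show how to find the segments from independence oracles alone.

Let L be a finite collection of links, and let U(L) be the span of the derivatives of their words. Let Γ(L) be the subgraph of G(U(L)) consisting of the root and the walks traced by these words. Cutting Γ(L) as in the proof of Theorem 1 gives fewer than 3q² segments, which we call the **list of L**. This list can cover many links that are not in L.

**Lemma 6:** The list of L covers every link whose word g satisfies ∂g ∈ U(L). It can be computed from L in deterministic time polynomial in n and |L|.

**Proof:** Let ρ = dim U(L). Suppose that a subgroup with r generators contains the words of L. By the product rule, U(L) lies in the span of the derivatives of the generators, so r ≥ ρ.

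The closed walks at the root of Γ(L) spell such a subgroup, and it has a generating set whose size is the cycle rank of Γ(L). Together with Lemma 4, this shows that the cycle rank is exactly ρ. It also shows that ρ is the least number of generators of a subgroup of F containing the words.

Let ∂g ∈ U(L), and add the closed walk of g to Γ(L). By Lemma 4 the cycle rank cannot increase, so any new arcs form pendant trees. The walk of a reduced word cannot enter a pendant tree and return. Hence the walk lies in Γ(L), and it is a concatenation of the paths into which Γ(L) was cut. This proves the first assertion.

The nodes of Γ(L) are the cosets of the prefixes of the words in L. Two prefixes p and p′ give the same node exactly when ∂(p p′⁻¹) ∈ U(L). So Γ(L) is determined by the ranks of polynomially many matrices whose rows are derivatives of words.

The description of ρ by generators applies to any finite set of words and does not involve K. We may therefore compute these ranks with K the field of rationals. By a theorem of Lewin [1974], the skew subfield of D generated by K and the x_e is the free skew field on these generators. Garg, Gurvits, Oliveira and Wigderson [2020] show that rank over this field is computable in deterministic polynomial time for matrices with affine linear entries. The standard linearization of formulas, also used there, reduces to that case any matrix whose entries are formulas in the x_e and their inverses. Our entries are such formulas, of polynomial size. □

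The second algorithm maintains a collection L, initially empty, and answers each request by running the first algorithm with the list of L. With an incomplete list this may fail, that is, it may not return the optimum.

When a failure is reported, we return to the last correct optimum and repeat the q steps in the full digraphs B(I). We add the links of the shortest cycles found in these steps to L, and recompute the list. Call this an **update**. A failure can always be recognized by checking feasibility and applying Lemma 1(c), although this test uses the full digraph.

**Theorem 4:** Let M₁ and M₂ be representable over a common field and given by independence oracles, and let the weights be arbitrary reals.

(i) If every failure is followed by an update, then any sequence of reoptimizations has at most q² failures. Each update takes time polynomial in n.

(ii) Fix initial weights and their optimum. Draw m weight vectors on Q independently from any distribution, and let L consist of the links found when reoptimizing to each of them from the initial weights in the full digraphs. The first algorithm, started from the initial weights with the list of L, fails on a further independent draw with probability at most q²/(m + 1). The probability is over all m + 1 draws.

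(iii) A complete list of fewer than 3q² segments can be found in time 2^q poly(n).

**Proof:** By Theorem 2, a reoptimization succeeds if the list covers all the links found by its q steps in the full digraphs. By Lemma 6, a failure therefore implies that the word of one of these links has its derivative outside U(L).

Thus each update increases dim U(L), and Lemma 5 bounds this dimension by q². Each update adds at most q² links, so L has polynomial size. This proves (i).

For (ii), associate with each of the m + 1 draws the span of the derivatives of the words of its links. These spaces all lie in one space of dimension at most q². Hence at most q² of them are not contained in the sum of the others. By symmetry, the last one has this property with probability at most q²/(m + 1).

For (iii), observe that an extreme set I is the best common base among those that meet Q in I ∩ Q. For each S ⊆ Q, solve (P_k) with sufficiently large positive weights on S and sufficiently large negative weights on Q − S. This finds every extreme set. Compute the at most q² links of each by shortest paths, and add a link to L whenever it increases dim U(L). At the end |L| ≤ q², and Lemma 6 shows that the list of L is complete. □
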